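# The Number of Mixture Components Needed for Importance Sampling from a Product of Two t Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Berger proposed an importance function with one multivariate t component for each mode of the integrand, fitted by minimizing the squared variation coefficient $CV^2$ of the weights. They tested it on a product of t densities. We determine the limits of such mixtures for products of two t densities on $R^p$, when $p$ is large and the degrees of freedom lie between 1 and a fixed multiple of $p$. With one optimally fitted component per mode, the worst-case $CV^2$ is $\exp\{\Theta(p^2)\}$. Any fixed tolerance on $CV^2$ takes $\Theta(p^{3/2}/\log p)$ components in the worst case. The order is also found for every tolerance between these extremes. The lower bounds come from explicit, ill-conditioned integrands with a single stationary point. They hold for all unimodal elliptical components and for optimally stratified sampling.

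**Key Words:** Mixture, Poly-t density, Rational approximation, Stratified importance sampling, Weight function.

## 1 Introduction

Let $f$ be a probability density on $R^p$, known up to a constant. Importance Sampling estimates integrals against $f$ from draws of a positive density $g$, weighted by $w=f/g$. For a mixture $g=\sum_{i=1}^m\varepsilon_ig_i$, accuracy is measured by one of

$$CV_o^2=\Big(\sum_i\varepsilon_i\sqrt{var_{g_i}(w)}\Big)^2\ \le\ \sum_i\varepsilon_i\,var_{g_i}(w)\ \le\ \int\frac{f^2}{g}-1=CV^2. \tag{1}$$

These correspond to optimal stratification, proportional stratification and no stratification.

Oh and Berger (1991) take the $g_i$ to be t densities, set $m$ equal to the number of modes, and minimize an estimate of the middle quantity. They also suggest increasing $m$ until the criterion stabilizes. Their test integrand is a poly-t density, in that case a product of four Cauchy densities. We ask what the best possible fit achieves with one component per mode, and how many components a good fit requires.

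We answer both questions for two factors. Let $\mathcal P$ be the class of densities

$$f\propto q_1^{-\nu_1}q_2^{-\nu_2},\qquad \nu_i=(p+\alpha_i)/2,\qquad 1\le\alpha_i\le Kp. \tag{2}$$

The degrees of freedom $\alpha_i$ are given, and each $q_i$ ranges over the positive quadratic polynomials with positive definite Hessian. Let $\mathcal U$ consist of the members of $\mathcal P$ with exactly one stationary point. Write $m(f,\gamma)$ for the least number of t components with which $1+CV^2\le e^\gamma$ can be achieved. The weights, locations, scale matrices and degrees of freedom of the components are all free.

Fix $K\ge1$ and $\gamma_0\in(0,1]$. Throughout, $c$ and $C$ are positive constants depending only on $K$ and $\gamma_0$, and $p$ is large in terms of these two numbers. Our main result is

$$\sup_{f\in\mathcal U}m(f,\gamma)\ \asymp\ \begin{cases}\dfrac{p^{3/2}}{\sqrt\gamma\,\log(ep/\gamma)},&\gamma_0\le\gamma\le p,\\[3mm] p^2/\gamma,&p\le\gamma\le p^2.\end{cases} \tag{3}$$

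The first line also holds with $\mathcal P$ in place of $\mathcal U$. So at fixed accuracy, unimodal integrands need as many components, up to a constant factor, as any in the class. The lower bounds also apply to products of any fixed number of Cauchy densities, at least two, since repeated factors can be merged into the form (2).

Poly-t posteriors in regression are treated by Drèze (1977). Their representation as continuous mixtures, which is our starting point, goes back to Dickey (1968). It is used for computation by Richard and Tompa (1980) and for variational inference by Cai, Gower, Blei and Saul (2025). Buot, Hoşten and Richards (2007) count the complex stationary points of (2), which is the Behrens–Fisher profile likelihood.

Methods for fitting larger t mixtures include Hoogerheide, Kaashoek and van Dijk (2007) and Cappé et al. (2008). Chatterjee and Diaconis (2018) determine the sample size needed for a given importance function. The closest results on optimal mixture size known to us are those of Ma, Wu and Yang (2024), for normal location mixtures on the line. These works do not give the dependence on dimension in (3).

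The logarithm in (3) comes from rational approximation. We borrow two ideas from Newman (1964): geometric progressions of nodes, and an integral that compares a rational function on the two half-axes.

Section 2 describes the continuous mixture. Section 3 constructs the importance functions, and Section 4 gives the example showing that their sizes are optimal. Conclusions are in Section 5. Three supporting theorems are proved in the appendix.

## 2 The Product as a Continuous Mixture

### 2.1 The Mixing Variable

The problem is affine invariant, so we may assume

$$q_1=v_1+|\theta|^2,\qquad q_2=v_2+\sum_{j=1}^pe^{a_j}(\theta_j-\xi_j)^2,$$

with $v_1,v_2>0$ and $a_1\le\dots\le a_p$. Put $\nu=\nu_1+\nu_2$ and $n=p+\alpha_1+\alpha_2$. For real $s$, completing the square gives

$$Q_s=e^sq_1+q_2=\Phi(e^s)+P_s,\qquad P_s(\theta)=(\theta-\mu_s)'H_s(\theta-\mu_s),$$

where $H_s=\mathrm{diag}(e^s+e^{a_j})$ and

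$$\Phi(z)=v_1z+v_2+\sum_j\frac{\xi_j^2e^{a_j}z}{z+e^{a_j}}. \tag{4}$$

Let $\tau_s\propto Q_s^{-\nu}$ be the corresponding t density, which has $n$ degrees of freedom. Define probability densities $\kappa$ and $\pi$ on the line by

$$\kappa(u)\propto e^{\nu_1u}(\nu_1e^u+\nu_2)^{-\nu},\qquad \pi(s)\propto e^{F(s)/2},$$

$$F(s)=(p+\alpha_1)s-n\log\Phi(e^s)-\log\det H_s.$$

With $s(\theta)=\log\{\nu_1q_2(\theta)/(\nu_2q_1(\theta))\}$, we have

$$f(\theta)\,\kappa(s-s(\theta))=\pi(s)\,\tau_s(\theta), \tag{5}$$

because both sides are the joint density proportional to $e^{\nu_1s}Q_s(\theta)^{-\nu}$.

The density $\kappa$ has its mode at 0 and satisfies $-\nu/4\le(\log\kappa)''<0$. Hence $\kappa(0)\le C\sqrt p$. By unimodality, on any lattice of spacing $\Delta$,

$$\Delta\sum_u\kappa(u)\le1+C\Delta\sqrt p. \tag{6}$$

Write $\bar\pi=\pi/\sup\pi$. Integrating (5) over $\theta$ shows that $\pi\le\kappa(0)$. Taking $s=s(\theta)$ in (5) therefore gives

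$$f(\theta)\le\sup_s\bar\pi(s)\tau_s(\theta). \tag{7}$$

### 2.2 The Knots

By (4), $\Phi(z)/z$ decreases between its poles and tends to $v_1$ at $-\infty$. It follows that

$$\Phi(z)=v_1\frac{\prod_{j=0}^p(z+e^{b_j})}{\prod_{j=1}^p(z+e^{a_j})},\qquad b_0\le a_1\le b_1\le\dots\le a_p\le b_p.$$

Cases with equal $a_j$ or vanishing $\xi_j$ follow by continuity. Call the $a_j$ and $b_j$ *knots*, and let $\mathrm{dist}(s)$ be the distance from $s$ to the nearest knot. Put $a_0=-\infty$ and $a_{p+1}=\infty$.

Let $\Lambda(s)=1/(1+e^{-s})$ and $\ell=\Lambda'$. Differentiating the logarithms of the factors gives

$$\beta(s):=\frac d{ds}\log\Phi(e^s)=\ell*1_{\mathcal E},\qquad \mathcal E=\bigcup_{j=0}^p(b_j,a_{j+1}), \tag{8}$$

$$F'=\ell*\rho,\qquad \rho=\begin{cases}\alpha_1+p-j&\text{on }(a_j,b_j),\\-\alpha_2-j&\text{on }(b_j,a_{j+1}).\end{cases} \tag{9}$$

Formula (8) is a finite case of the classical exponential representation of Pick functions. It implies

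$$\beta\le2e^{-\mathrm{dist}}\ \text{ off }\mathcal E,\qquad 1-\beta\le2e^{-\mathrm{dist}}\ \text{ on }\mathcal E. \tag{10}$$

Since $|\rho|\le n$, we have $|F''|\le Cp$. By (5), then, $\partial_s^2\log\tau_s\ge-Cp$. Consequently

$$\tau_s\le e^{Cp(s_1-s_0)^2}\max(\tau_{s_0},\tau_{s_1}),\qquad s_0\le s\le s_1. \tag{11}$$

Also, $F'$ is a nonzero rational function of $e^s$ of degree at most $2p+1$. So $\pi$ has at most $2p+2$ intervals of monotonicity.

### 2.3 The Modes

Put $\beta^*=\nu_1/\nu$, so that $c\le\beta^*\le1-c$. A point $\theta$ is stationary for $f$ exactly when $\theta=\mu_{s(\theta)}$. Differentiating $\Phi(e^s)=\min Q_s$ gives

$$\beta(s)=e^sq_1(\mu_s)/\Phi(e^s).$$

Hence $s\mapsto\mu_s$ is a bijection from the solutions of $\beta(s)=\beta^*$ to the stationary points of $f$. There are at most $2p+1$ solutions.

Let $G(s)=\log\Phi(e^s)-\beta^*s$. This function is analytic and tends to infinity at both ends of the line. Each local minimum $s_0$ of $G$ gives a mode $\mu_{s_0}$ of $f$. Indeed, by (5), $f(\theta)^{-1/\nu}$ is proportional to

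$$e^{-\beta^*s(\theta)}Q_{s(\theta)}(\theta)\ \ge\ e^{G(s(\theta))}.$$

Near $\mu_{s_0}$ this is at least $e^{G(s_0)}$, with equality at $\mu_{s_0}$.

## 3 Construction of the Mixture Importance Function

### 3.1 The Bounds

**Theorem 1** *Let $f\in\mathcal P$ have $J$ modes.*

*(i) For each integer $0\le j\le p$, some mixture of at most $J+j$ Cauchy densities has $\sup w\le\exp\{Cp^2/(j+1)\}$. For $j=0$, its components are centered at modes.*

*(ii) For $\gamma_0\le\gamma\le p$,*
$$m(f,\gamma)\le\frac{Cp^{3/2}}{\sqrt\gamma\,\log(ep/\gamma)}.$$

We use two kinds of components. One is $\tau_s$. The other is the Cauchy density

$$\tilde\tau_s\propto\{\epsilon\Phi(e^s)+P_s\}^{-(p+1)/2},\qquad 1/p\le\epsilon\le1.$$

Theorem A.1 in the appendix shows that

$$\tau_s\le Cp\,e^{C\epsilon p}\,\tilde\tau_s,\qquad -Cp\sqrt{\beta/\epsilon}\ \le\ \partial_s\log\{\pi(s)\tilde\tau_s\}\ \le\ Cp\sqrt{(1-\beta)/\epsilon}. \tag{12}$$

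### 3.2 Justification for the Bounds

#### 3.2.1 Components at the Modes

Take $\epsilon=1$. By (10), the measure $\sqrt{\beta(1-\beta)}\,ds$ has total mass at most $Cp$. Select $j$ points that divide this mass equally, and also select all local minima of $G$.

From any unselected $s$, move in a direction in which $G$ decreases, and stop at the first selected point $s_0$. If the movement is to the right, then $\beta\le\beta^*$ along the way, so $\sqrt\beta\le C\sqrt{\beta(1-\beta)}$. If it is to the left, the same bound holds for $\sqrt{1-\beta}$. In either case (12) gives

$$\bar\pi(s)\tau_s\le\exp\{Cp+Cp^2/(j+1)\}\,\tilde\tau_{s_0}.$$

This also holds for selected $s$, with $s_0=s$. Give equal weights to the selected Cauchy densities, of which there are at most $\min(J+j,\,3p+1)$. Part (i) now follows from (7).

#### 3.2.2 Moderate Tolerances

Let $\log p\le x\le p$. We construct a mixture $g$ of $m$ components with

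$$f\le e^{C_1x}g,\qquad m\le\frac{Cp^{3/2}}{\sqrt x\,\log(ep/x)}, \tag{13}$$

for a constant $C_1\ge1$. Put $\epsilon=x/p$, $D=3\log(ep/x)$ and $N=\{s:\mathrm{dist}(s)\le D\}$.

The complement of $N$ consists of at most $2p+2$ intervals. On an interval outside $\mathcal E$, (10) gives $\int\sqrt\beta\le C\epsilon^{3/2}$. Let $s_0$ be its right endpoint, which is finite. By (12), throughout the interval,

$$\bar\pi(s)\tau_s\le e^{Cx}\tilde\tau_{s_0}.$$

For an interval inside $\mathcal E$, use $1-\beta$ and the left endpoint. Thus $2p+2$ Cauchy components account for all $s\notin N$.

To treat $N$, put $y_j=4^jx$, and let $j_*$ be the first index with $y_{j_*}>p$. Define

$$N_j=N\cap\{\bar\pi\ge e^{-y_j}\}\quad(0\le j<j_*),\qquad N_{j_*}=N.$$

Cover $N_j$ with the cells of a lattice of spacing $c\sqrt{y_j/p}$, and select $\tau_s$ at the endpoints of these cells. Choose $c$ so that the factor in (11) is at most $e^{y_j/4}$.

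For $s\in N$, take the least $j$ with $s\in N_j$. If $j\ge1$, then $\bar\pi(s)\le e^{-y_j/4}$. So in every case $\bar\pi(s)\tau_s$ is at most $e^x$ times the maximum of two selected densities.

By Theorem A.2, the number of densities selected for $N$ is at most

$$Cp(D+j_*+1)+C\sum_{j<j_*}p\sqrt{\frac p{y_j}}\left\{\frac1{\log(ep/y_j)}+D\Big(\frac{y_j}p\Big)^{1/4}\right\}\ \le\ \frac{Cp\sqrt{p/x}}{\log(ep/x)}.$$

Equal weights and (7) now give (13), since $m\le e^{Cx}$. Taking $x=\gamma/C_1$ proves part (ii) for $\gamma\ge C_1\log p$.

#### 3.2.3 Small Tolerances

Suppose $\gamma_0\le\gamma<C_1\log p$. Let $g_0$ be the mixture (13) with $x=\log p$. Then $f\le p^{C_1}g_0$, and the size of $g_0$ is within the bound claimed in (ii).

Where $\mathrm{dist}(s)>3\log p$, (9) gives $|F'-\rho|\le1/2\le|\rho|/2$. Each interval of this kind therefore meets $\{\bar\pi\ge e^{-y}\}$ in length at most $4y/|\rho|$. By the values of $\rho$ in (9), these lengths total at most $Cy\log p$. The rest of the line has length at most $Cp\log p$. Integrating over the levels $y$ gives $\int\bar\pi^{1/2}\le Cp\log p$.

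Let $S=\{\bar\pi\ge p^{-2C_1-4}\}$, a union of at most $2p+2$ intervals. The preceding estimates, Theorem A.2 and $\sup\pi\le C\sqrt p$ give

$$|S|\le Cp/\log p,\qquad p^{C_1}\pi(S^c)\le Cp^{-1/2}\log p. \tag{14}$$

Cover $S$ with lattice cells of length $\Delta=c\sqrt{\gamma/p}$. Let $\mathcal T$ be the set of their endpoints, and put

$$g_1\propto\Delta\sum_{s\in\mathcal T}\pi(s)\tau_s,\qquad u(\theta)=\int_S\kappa(s-s(\theta))\,ds.$$

Since $(\log\kappa)''\ge-\nu/4$, the integral of $\kappa$ over a cell is at most $e^{\nu\Delta^2/32}$ times its trapezoidal approximation. By (5) and (6), for small enough $c$,

$$fu\le e^{\nu\Delta^2/32}(1+C\Delta\sqrt p)\,g_1\le e^{\gamma/3}g_1.$$

Set $g=e^{-\gamma_0/3}g_1+(1-e^{-\gamma_0/3})g_0$. Because $\int f(1-u)=\pi(S^c)$,

$$\int\frac{f^2}g=\int f\,\frac{fu}g+\int f(1-u)\frac fg\le e^{2\gamma/3}+Cp^{C_1}\pi(S^c)\le e^\gamma.$$

Finally $|\mathcal T|\le|S|/\Delta+Cp$, which is within the claimed bound by (14). This completes the proof of Theorem 1. □

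## 4 An Example

Put $\psi(u)=\min(u^2,|u|)$. The *condition number* of a product (2) is $\max_{i,j}e^{a_i-a_j}$. It measures one scale matrix relative to the other. A density is *unimodal elliptical* if it is a nonincreasing function of $(\theta-\mu)'H(\theta-\mu)$, for some $\mu$ and some positive definite $H$. All normal and t densities are of this kind.

**Theorem 2** *Let $1\le\gamma\le p$ and $3\log p\le T\le cp/\log(ep/\gamma)$. There is an $f\in\mathcal U$ with condition number $e^T$ and the following property. Let $g_1,\dots,g_m$ be unimodal elliptical densities, and suppose that $X=p\,\psi(T/m)\ge C\gamma$. Then some set $\Omega$ satisfies*

$$\int_\Omega f\ge ce^{-\gamma},\qquad \int_\Omega g_i\le e^{-cX}\quad(i=1,\dots,m).$$

*Moreover, every positive mixture of the $g_i$ has $CV_o^2\ge e^{cX}$.*

The plan is to make $\pi$ nearly constant on an interval of length $T$, along which the shape of $\tau_s$ changes steadily. The zeros and poles of $\Phi$ enter $F$ with coefficients $-n$ and $n-1$. We place the two kinds of knots in arithmetic progressions with spacings in the ratio $n:(n-1)$, so that their contributions cancel apart from a rapid oscillation.

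- **Specification of the integrand**

Choose a small constant $c_0$, and then a small constant $c_1$ depending on $c_0$. Put

$$k=\lfloor c_0p\rfloor,\qquad r=\lceil T\log(ep/\gamma)/c_1\rceil,\qquad h=T/r,\qquad A=\alpha_1+r+k.$$

Thus $h\le c_1/\log(ep/\gamma)$. We take the constant in the upper bound on $T$ small enough that $r\le k$.

In this section the knots that do not cancel in $\Phi$ are indexed first. Define

$$b_j=jh\quad(0\le j\le r),\qquad a(j)=(j-1)h+\frac{A+\frac12-j}{n}\,h,$$

and let $a_j=a(j)$ for $1\le j\le r$. Then $b_{j-1}<a_j<b_j$. This interlacing makes every residue positive in the expansion

$$\frac{\prod_{j=0}^r(z+e^{b_j})}{z\prod_{j=1}^r(z+e^{a_j})}=1+\frac{v_2}z+\sum_{j=1}^r\frac{\xi_j^2e^{a_j}}{z+e^{a_j}}.$$

The expansion therefore defines $v_2>0$ and $\xi_1,\dots,\xi_r>0$.

Set $v_1=1$, and set $\xi_j=0$ for $j>r$. Give $k$ of these remaining coordinates $a_j=T$, and give the other $p-r-k\ge k$ coordinates $a_j=0$. This specifies $f\in\mathcal P$ with condition number $e^T$. By (4), the displayed fraction is $\Phi(z)/z$.

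- **There is only one stationary point**

Here $\mathcal E=\bigcup_{j=1}^r(b_{j-1},a_j)\cup(T,\infty)$. Put $u_0=\alpha_1/n$. The fraction of each cell $[b_{j-1},b_j]$ occupied by $\mathcal E$ lies between $u_0$ and $u_0+2c_0$. The functions $\ell,\ell',\ell''$ are integrable, so averaging (8) over the cells gives

$$\beta(s)=u_0\Lambda(s)+(1-u_0)\Lambda(s-T)+\mathrm{err}(s).$$

Both $|\mathrm{err}|$ and $|\mathrm{err}'|$ are at most an absolute constant times $c_0+h$.

The numbers $1-\beta^*$ and

$$\beta^*-u_0=\frac{p(n-\alpha_1)}{n(n+p)}$$

are bounded below in terms of $K$ alone. Suppose $\beta(s)=\beta^*$. Then

$$\beta^*-u_0-|\mathrm{err}(s)|\le\Lambda(s-T)\le\beta^*,$$

where the second inequality uses $(T,\infty)\subset\mathcal E$. For small $c_0$ and $c_1$, it follows that $(1-u_0)\ell(s-T)$ is bounded below in terms of $K$ alone. Hence $\beta'(s)>0$.

So $\beta$ crosses $\beta^*$ upward at every solution, and there is exactly one solution. By Section 2.3, $f\in\mathcal U$.

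- **The mixing density is nearly flat**

We show that

$$\pi(s)\ge ce^{-\gamma}/T\qquad\text{for }s\in I=[T/3,\,2T/3]. \tag{15}$$

Up to an additive constant,

$$F=\ell*U-(p-r-k)\log(1+e^{-s})-k\log(1+e^{s-T}), \tag{16}$$

where $U$ is any primitive of

$$U'(s)=A-n\,\#\{0\le j\le r:b_j\le s\}+(n-1)\,\#\{1\le j\le r:a_j\le s\}.$$

The sequence $a(j)$ has spacing $h'=(n-1)h/n$, and $a(0)<0<T<a(r+1)$. On $[0,T]$, the two counts are therefore $\lfloor s/h\rfloor+1$ and $\lfloor(s-a(0))/h'\rfloor$. Write $\lfloor y\rfloor=y-\frac12-\mathrm{saw}(y)$. The linear terms and the constant terms both cancel, leaving

$$U'(s)=n\,\mathrm{saw}(s/h)-(n-1)\,\mathrm{saw}\big((s-a(0))/h'\big),\qquad 0\le s\le T.$$

On the whole line, the right side has a primitive $U_0$ that is a sum of two periodic functions. Each has mean zero, period at most $h$, and absolute value at most $nh$. The Fourier transform of $\ell$ is $\pi\omega/\sinh(\pi\omega)$. Expanding in Fourier series gives

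$$|\ell*U_0|\le Cnh\,e^{-1/h}\le\gamma. \tag{17}$$

Choose $U$ to agree with $U_0$ on $[0,T]$. Put $V=U-U_0$, and let $x(s)$ be the distance from $s$ to $[0,T]$. The slope of $U$ is $A$ to the left of this interval and $k-p-\alpha_2$ to the right. So $V$ vanishes on $[0,T]$, and

$$-nx-4nh\ \le\ V\ \le\ -\tfrac k2x+4nh\,1\{0<x\le8nh/k\}. \tag{18}$$

We may assume $h\le k/(20n)$. Since $|(\log\ell)'|\le1$,

$$(\ell*x)(s)\ge\ell(s)+\ell(s-T).$$

For the same reason, the convolution of $\ell$ with the last term of (18) is at most

$$\frac{32e\,n^2h^2}k\{\ell(s)+\ell(s-T)\}\le\frac k4\{\ell(s)+\ell(s-T)\}.$$

Hence $\ell*V\le-\frac k4\,\ell*x\le-\frac k4x$, the last step by Jensen's inequality.

The right side of (16) is thus at most $\gamma-kx/4$ everywhere. On $I$, (17) and (18) show that it is at least $-\gamma-Cpe^{-T/3}\ge-\gamma-C$. Normalizing $e^{F/2}$ proves (15).

- **A region that every component misses**

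We use the shape discrepancy $\delta$ defined before Theorem A.3. Its square root satisfies the triangle inequality.

Let $s>s'$ lie in $I$. The logarithms of the eigenvalues of $H_{s'}^{-1}H_s$ are $\int_{s'}^s\Lambda(u-a_j)\,du$. These are at least $\frac34(s-s')$ when $a_j=0$, and at most $\frac14(s-s')$ when $a_j=T$. Each group has at least $k$ members. After any common shift, one group still has absolute values at least $\frac14(s-s')$. Therefore

$$\delta(H_s,H_{s'})\ge\tfrac k2\log\cosh\{(s-s')/8\}\ge cp\,\psi(s-s').$$

Let $g_i$ have matrix $H^{(i)}$, and let $s_i$ minimize $\delta(H_s,H^{(i)})$ over $I$. Then $\delta(H_s,H_{s_i})\le4\delta(H_s,H^{(i)})$ on $I$. By Theorem A.3,

$$\int\sqrt{\tau_sg_i}\le8\exp\{-cp\,\psi(s-s_i)\},\qquad s\in I. \tag{19}$$

Put $L=T/(24m)$. The hypothesis on $X$ ensures that $L\ge p^{-1/2}$. Let $\mathcal T$ consist of the multiples of $p^{-1/2}$ in $I$ that are farther than $L$ from every $s_i$. Each $s_i$ excludes at most $3L\sqrt p$ points, so

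$$|\mathcal T|\ge T\sqrt p/8\ge3m.$$

Let $v=\sum_{s\in\mathcal T}\tau_s$. Summing (19) over the lattice gives, for every $i$,

$$\int\sqrt{vg_i}\le Ce^{-cp\psi(L)}\le b,\qquad b:=e^{-c'X},$$

for a constant $c'>0$.

Define $\Omega=\{\theta:v(\theta)>g_i(\theta)\text{ for all }i\}$. Since $\min(v,g_i)\le\sqrt{vg_i}$,

$$\int_\Omega g_i\le b,\qquad \int_\Omega v\ge|\mathcal T|-mb\ge T\sqrt p/12.$$

By (5), (6) and (15), $f\ge ce^{-\gamma}v/(T\sqrt p)$ pointwise. Hence $\int_\Omega f\ge ce^{-\gamma}$.

For any positive mixture of the $g_i$, we have $\sum_i\varepsilon_iE_{g_i}w=1$. The Cauchy–Schwarz inequality then gives

$$\sqrt b\,\sum_i\varepsilon_i\sqrt{var_{g_i}(w)}\ \ge\ \sum_i\varepsilon_i\,cov_{g_i}(w,1_\Omega)\ \ge\ \int_\Omega f-b.$$

When $X\ge C\gamma$ with $C$ large, this yields $CV_o^2\ge e^{c'X/2}$. Theorem 2 is proved. □

- **Deduction of (3)**

For $1\le\gamma\le p$, take the largest $T$ allowed in Theorem 2. If $m$ is at most a small multiple of $T\sqrt{p/\gamma}$, then $X$ is at least a large multiple of $\gamma$, and $CV_o^2>e^\gamma$. This gives the lower bound in the first line of (3). The range $\gamma_0\le\gamma<1$ follows by monotonicity.

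The example with $\gamma=p$ and $T=cp$ satisfies

$$CV_o^2\ge\exp(cp^2/m)\qquad\text{for all }m\le cp. \tag{20}$$

This gives the lower bound in the second line.

The upper bound in the first line is Theorem 1(ii). For the second line, use Theorem 1(i) with $J=1$ when $\gamma\ge Cp$, and Theorem 1(ii) at tolerance $p$ otherwise. By (1), the result (3) holds for all three measures of accuracy.

## 5 Summary and Conclusions

For the class (2), one component per mode always permits bounded weights, whatever the locations and scales of the two factors. The best guarantee on $CV^2$, however, is $\exp\{\Theta(p^2)\}$, by Theorem 1(i) and (20). A better fitting algorithm or a better allocation among strata cannot improve it. Fixed accuracy is available with a number of components of order $p^{3/2}/\log p$, and some unimodal integrands need that many. In the examples, the difficulty is that the shape of the integrand changes across the region carrying its mass, which the number of modes does not reveal.

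The extremal examples are very ill-conditioned. Polynomial conditioning already causes trouble: Theorem 2 with $T=3\log p$ gives a unimodal integrand with condition number $p^3$ for which every single t importance function has $CV^2\ge p^{cp}$.

These are limits on mixture importance functions. By (5), a two-factor product can be handled through a one-dimensional integral. For three or more Cauchy factors our lower bounds remain valid, but we have not determined the optimal order.

## Appendix

**Theorem A.1** *The inequalities (12) hold for every $f\in\mathcal P$ and $1/p\le\epsilon\le1$.*

Proof: Write $\Phi=\Phi(e^s)$ and $y=P_s/\Phi$, and let $B$ be the beta function. Then

$$\frac{\tau_s}{\tilde\tau_s}=\frac{B(p/2,1/2)}{\sqrt\epsilon\,B(p/2,n/2)}\,(\epsilon+y)^{(p+1)/2}(1+y)^{-\nu}.$$

With $z=\epsilon+y$, we have $(1+y)^{-\nu}\le e^{\nu\epsilon}(1+z)^{-\nu}$. The second-derivative bound used for $\kappa(0)$, applied in the variable $\log z$, gives

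$$\sup_zz^{(p+1)/2}(1+z)^{-\nu}\le C\sqrt p\,B\big(\tfrac{p+1}2,\tfrac{n-1}2\big)\le C\sqrt p\,B\big(\tfrac p2,\tfrac n2\big).$$

The last step uses the log-convexity of $\Gamma$. Since $B(p/2,1/2)$ is bounded and $\epsilon\ge1/p$, the first inequality follows.

Next,

$$\pi(s)\tilde\tau_s\propto e^{\nu_1s}\,\Phi^{-(n-1)/2}(\epsilon\Phi+P_s)^{-(p+1)/2},$$

with a constant independent of $s$ and $\theta$. Since $e^s|\theta-\mu_s|^2\le P_s$ and $e^s|\mu_s|^2\le\beta\Phi$,

$$\partial_sP_s=e^s\{q_1(\theta)-q_1(\mu_s)\}\le P_s+2\sqrt{\beta\Phi P_s}.$$

It follows that $\partial_s\log(\epsilon\Phi+P_s)\le1+\sqrt{\beta/\epsilon}$. Using $\nu_1\ge(p+1)/2$, we obtain

$$\partial_s\log(\pi\tilde\tau_s)\ge-\tfrac{n-1}2\beta-\tfrac{p+1}2\sqrt{\beta/\epsilon}\ge-Cp\sqrt{\beta/\epsilon}.$$

Exchanging the two factors replaces $s$ by $-s$ and $\beta$ by $1-\beta$. This gives the upper bound. □

**Theorem A.2** *Let $f\in\mathcal P$, $1\le y\le p$ and $D\ge1$. The set $\{s:\mathrm{dist}(s)\le D,\ \bar\pi(s)\ge e^{-y}\}$ is a union of at most $4p+3$ intervals, of total length at most*

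$$Cp\left\{\frac1{\log(ep/y)}+D\Big(\frac yp\Big)^{1/4}\right\}.$$

Proof: The number of intervals follows from Section 2.2. Put $\eta=(y/p)^{1/4}\ge p^{-1/4}$. The length is always at most $2D(2p+1)$, so we may assume $\eta\le1/4$. Define

$$d(s)=\#\{j:a_j\le s\},\qquad Y(s)=\sum_j\frac1{e^{|s-a_j|}-1}.$$

We discard three parts of the set.

1. Points with $d(s)<\eta p$ or $d(s)>(1-\eta)p$. They lie within $D$ of one of the first or last $2\lceil\eta p\rceil$ knots, so their length is at most $C\eta pD$.
2. Points with $|F'(s)|\ge\eta^2p$. On our set, $F$ takes values in an interval of length $2y$. Each interval of monotonicity therefore contributes at most $2y/(\eta^2p)=2\eta^2$, for a total of at most $C\eta^2p$.
3. Points with $Y(s)>\eta p/2$. Subadditivity of the square root gives $\int\sqrt Y\le Cp$. So their length is at most $C\sqrt{p/\eta}\le C\eta p$.

Let $Z$ be what remains. We have $F'(s)=R(e^s)$, where

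$$R(z)=p+\alpha_1-nW(z)-\sum_j\frac z{z+e^{a_j}},\qquad W(z)=\frac{z\Phi'(z)}{\Phi(z)}.$$

We compare $R(e^s)$ with $R(-e^s)$. By (4), both $\Phi'$ and $\Phi-z\Phi'$ are positive at every real point other than a pole. So for negative $z$, with finitely many exceptions,

$$W(1-W)=z\Phi'\,(\Phi-z\Phi')/\Phi^2<0.$$

That is, $W<0$ or $W>1$.

At $z=-e^s$, the sum in $R$ differs from $d(s)$ by at most $Y(s)$. For $s\in Z$, it follows that $R(-e^s)\ge\eta p/2$ when $W<0$, and $R(-e^s)\le-\eta p/2$ when $W>1$. Since $|R(e^s)|<\eta^2p$ on $Z$,

$$|R(-e^s)/R(e^s)|\ge1/(2\eta)\qquad\text{almost everywhere on }Z.$$

We now use Newman's integral. For every complex $\zeta\ne0$,

$$\int_{-\infty}^\infty\left|\log\Big|\frac{e^s+\zeta}{e^s-\zeta}\Big|\right|ds\le\int_{-\infty}^\infty\log\Big|\frac{e^s+|\zeta|}{e^s-|\zeta|}\Big|\,ds=2\int_0^\infty\log\coth\frac u2\,du<5.$$

The function $R$ has at most $4p+2$ zeros and poles in total. Factoring it gives

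$$|Z|\log\frac1{2\eta}\le5(4p+2).$$

Since $\log\{1/(2\eta)\}\ge c\log(ep/y)$, the theorem follows. □

For positive definite $H$ and $\tilde H$, let $e^{\lambda_1},\dots,e^{\lambda_p}$ be the eigenvalues of $H^{-1}\tilde H$. Define

$$\mathcal D(H,\tilde H)=\tfrac12\log\det\frac{H+\tilde H}2-\tfrac14\log\det(H\tilde H)=\tfrac12\sum_j\log\cosh\frac{\lambda_j}2,$$

$$\delta(H,\tilde H)=\min_x\mathcal D(H,e^x\tilde H).$$

Sra (2016) proved that $\sqrt{\mathcal D}$ is a metric on the positive definite matrices. Since $\mathcal D$ is unchanged by a common rescaling of its arguments, $\sqrt\delta$ also satisfies the triangle inequality.

**Theorem A.3** *If $g$ and $\tilde g$ are unimodal elliptical densities with matrices $H$ and $\tilde H$, then*

$$\int\sqrt{g\tilde g}\le8e^{-\delta(H,\tilde H)/2}.$$

Proof: The intersection of two ellipsoids has the greatest volume when they are concentric (Anderson 1955). Writing $\sqrt g$ and $\sqrt{\tilde g}$ as integrals over their level sets, we may therefore assume that both are centered at 0. By a linear change of variables, we may also take $H=I_p$.

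With respect to the uniform law on the sphere, the direction $u=\theta/|\theta|$ has density 1 under $g$. Under $\tilde g$ it has density $(\det\tilde H)^{1/2}(u'\tilde Hu)^{-p/2}$. The Cauchy–Schwarz inequality along each ray gives

$$\int\sqrt{g\tilde g}\le(\det\tilde H)^{1/4}\,E(u'\tilde Hu)^{-p/4}.$$

Replacing $u$ by a standard normal vector changes this expectation by a factor depending only on $p$. Use the identity

$$y^{-p/4}\propto\int\exp(px/4-e^xy/2)\,dx$$

and take the normal expectation. Fixing the constant by the case $\tilde H=I_p$, the bound becomes

$$\int\sqrt{g\tilde g}\le\frac{\int e^{-D_1(x)}dx}{\int e^{-D_0(x)}dx},\qquad D_1(x)=\mathcal D(I_p,e^x\tilde H),\quad D_0(x)=\frac p2\log\cosh\frac x2.$$

Let $D_1$ attain its minimum $\delta$ at $x_0$. By the triangle inequality,

$$D_0(x-x_0)=\mathcal D(e^{x_0}\tilde H,e^x\tilde H)\le4D_1(x).$$

Since $D_0$ is convex and vanishes at 0,

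$$D_1(x)\ge\frac\delta2+\frac{D_0(x-x_0)}8\ge\frac\delta2+D_0\Big(\frac{x-x_0}8\Big).$$

Integration gives the result. □
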